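# Identification of Symmetric, Nondegenerate Nearest Neighbor Fields under Unknown Finitely Dependent Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary Markov random field on $Z^N$, $N\ge2$, with a standard Borel state space is observed site by site through noise of unknown form. The noise may be non-additive, may vary with the hidden state, and may be dependent over an unknown finite range. We assume that in one lattice direction the field interacts only through a symmetric nearest neighbor potential $U$ whose kernel $e^{-U}$ is complete. We also impose growth and moment conditions, which are automatic for bounded potentials. Within this class, the law of the observations determines the law of the field of one-site noise distributions. When distinct states have distinct noise distributions, the hidden field and these distributions are therefore identified up to relabeling. Linear independence of the noise distributions, mixing, and uniqueness of the Gibbs measure are not required. The proof shows that every such field is a reversible Markov chain of hyperplanes with an injective transition operator. We obtain a consistent estimator from one realization of an ergodic field. For finitely many states and conditionally independent noise, we obtain a restoration rule that attains the Bayes risk asymptotically without knowing the prior or the noise. Identification fails if an unknown blur is allowed.

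*Key words and phrases:* hidden Markov random field, identifiability, dependent noise, global Markov property, image restoration.

## 1. INTRODUCTION

Bayesian image restoration, as formulated by Geman and Geman [13], has two inputs: a Markov random field for the true picture and a law for the noise. Tran and Yakowitz [23] developed nearest neighbor density estimation for mixing random fields partly to supply the first input from training images. In their Section 5 they point out that the second input is usually assumed to be independent and Gaussian instead of being inferred. We ask whether both can be learned from one noisy picture, with no training images and no model for the noise.

Let $N\ge2$ and $e=(1,0,\dots,0)\in Z^N$. The *layer* $L_t$ is the set of sites with first coordinate $t$. Let $X=\{X_v\}$ take values in a standard Borel space $E$ carrying a probability measure $\lambda$. Write $X^t\in E^{Z^{N-1}}$ for the restriction of $X$ to $L_t$. We consider formal energies

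$$\sum_v\{U(x_v,x_{v+e})+W(x_{v+\Delta})\},\tag{1.1}$$

where $\Delta\subset L_0$ is finite. Every translation invariant nearest neighbor model has this form. Inside a layer, $W$ may have any finite range and any number of arguments.

For finite $\Lambda$, let $H_\Lambda$ be the sum of the terms in (1.1) that involve a site of $\Lambda$, and put

$$\gamma_\Lambda(dx_\Lambda\mid x)=\zeta_\Lambda(x)^{-1}e^{-H_\Lambda(x)}\lambda^\Lambda(dx_\Lambda),\tag{1.2}$$

where $\zeta_\Lambda$ is the normalizing factor. The field is *Gibbs* if (1.2) is its conditional law on $\Lambda$ given the other sites, for every finite $\Lambda$. One energy may have many Gibbs laws, or phases. Two sites are *neighbors* if they occur in a common term of (1.1).

We observe a field $Y$ with values in $R^d$. The typical case is

$$Y_v=G(X_v,\varepsilon_v),\tag{1.3}$$

where $G$ is an unknown measurable function and $\varepsilon$ is a stationary, finitely dependent field of unknown law, independent of $X$. Let $F_x$ be the law of $Y_v$ given $X_v=x$. The data cannot reveal the names of the hidden states, so our target is the measure-valued field

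$$\Theta_v=F_{X_v}.\tag{1.4}$$

If $x\mapsto F_x$ is one-to-one, then $\Theta$ is $X$ with each state named by its noise distribution. Its law then contains both the prior and the one-site noise distributions.

For hidden Markov *chains* with conditionally independent noise there is a substantial nonparametric theory. Gassiat, Cleynen and Robin [10], building on Allman, Matias and Rhodes [2], identify a finite-state chain with a nonsingular transition matrix and linearly independent $F_x$. Alexandrovich, Holzmann and Leister [1] need only distinct $F_x$. Both arguments use the finite dimension of the transition matrix. For continuous latent variables, Hu and Schennach [19] assume that the noise operator is injective, and Gassiat, Le Corff and Lehéricy [11, 12] treat additive noise with independent components and light-tailed signals. On the lattice, Frigessi and Piccioni [8] and Comets and Gidas [4] study parametric models. Some restriction is unavoidable, since hidden nearest neighbor fields approximate essentially every finite-valued stationary field (Künsch, Geman and Kehagias [21]).

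Our main result, Theorem 3.1, expresses all mixed moments of $\Theta$ through the law of $Y$ by a formula that is the same for every model. It requires a stationary Gibbs field, a symmetric $U$ with complete kernel $e^{-U}$, and integrability conditions. Nothing is assumed about $G$ in (1.3). For example, one noisy bit per site can identify a real-valued field.

The main obstacle is particular to $N\ge2$. The Markov property (1.2) concerns finite sets, and it does not imply that the layers form a Markov chain. Nor need a phase share the symmetries of its energy. Theorem 2.1 shows that under our assumptions every stationary phase is a reversible Markov chain of layers.

Section 4 gives a consistent estimator for ergodic fields. Section 5 treats additive noise and finite-state restoration, and shows that unknown blur destroys identifiability. We prove no rate of convergence for the estimated law. We do not settle the case of asymmetric $U$ or of wider interactions between layers.

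## 2. PRELIMINARIES

We write $\kappa(f)=\int f\,d\kappa$, and $K(\kappa\mid\kappa')$ for relative entropy. The letter $C$ denotes a constant that may change from line to line. For a random element $\xi$ of $E^A$, with $A$ finite, and a $\sigma$-field $\mathcal G$, put

$$D(\xi\mid\mathcal G)=\mathbb E\,K\big(\operatorname{law}(\xi\mid\mathcal G)\,\big|\,\lambda^A\big).$$

We omit $\mathcal G$ when it is trivial. The next facts are standard; see Georgii [14, Chap. 15] and Gray [17].

LEMMA 2.1. (i) *$D$ obeys the chain rule and is convex in the underlying joint law. It increases with $\mathcal G$ and is continuous along increasing sequences of $\sigma$-fields.*

(ii) *If $0\le H<\infty$, $\zeta=\lambda^A(e^{-H})$ and $d\gamma=\zeta^{-1}e^{-H}d\lambda^A$, then every probability measure $\kappa$ satisfies*

$$K(\kappa\mid\lambda^A)+\kappa(H)=K(\kappa\mid\gamma)-\log\zeta.$$

*Also, $\kappa(f)\le K(\kappa\mid\lambda^A)+\log\lambda^A(e^f)$ for $f\ge0$.*

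(iii) *Let $\xi,\eta$ be jointly stationary fields on $Z^M$, with $\xi$ taking values in $E$. Order sites lexicographically. Along growing cubes,*

$$|\Lambda|^{-1}D(\xi_\Lambda\mid\eta_\Lambda)\to D(\xi_0\mid\xi_{<0},\eta).$$

Part (iii) follows from (i). Expand by the chain rule in lexicographic order. Each term is at most the stated limit, and the terms approach that limit as the distance from the boundary grows.

*Assumption* 1. The potential $U$ is symmetric. There is a finite measurable $\psi\ge0$, with $\lambda(e^{c\psi})<\infty$ for some $c>0$, such that

$$0\le U(x,z)\le\psi(x)+\psi(z),\qquad 0\le W(x_\Delta)\le\sum_{v\in\Delta}\psi(x_v).$$

*Assumption* 2. The kernel $Q=e^{-U}$ is complete: if, for $\lambda$-almost every $z$, the integral $\int Q(z,x)g(x)\lambda(dx)$ converges absolutely and equals zero, then $g=0$ $\lambda$-almost everywhere.

*Assumption* 3. The field $X$ is stationary and Gibbs, and $\mathbb E\psi(X_0)<\infty$.

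*Assumption* 4. There are a Markov kernel $F$ from $E$ to $R^d$ and an integer $r\ge0$ with the following property. If $v_1,\dots,v_k$ lie in layers at mutual distances greater than $r$, then, given $X$, the variables $Y_{v_i}$ are independent with laws $F_{X_{v_i}}$.

For bounded potentials one may add constants and take $\psi$ constant. Assumption 4 covers (1.3). It also allows arbitrary dependence of the noise within a layer.

The following theorem concerns the hidden field alone and carries most of the proof.

THEOREM 2.1. *Under Assumptions 1–3, the layers $\{X^t\}$ form a stationary reversible Markov chain. If $\pi$ is the law of $X^0$, the transition operator*

$$Th(X^0)=\mathbb E[h(X^1)\mid X^0]$$

*is an injective self-adjoint contraction on $L^2(\pi)$.*

The Markov property across infinite sets is called the global Markov property. It is known under Dobrushin's uniqueness condition and for the maximal and minimal phases of attractive systems [7, 15], and it fails in general [20]. Goldstein, Kuik and Schlijper [16] obtained a form of it for general equilibrium states by entropy methods, along with formulas for the entropy in terms of layers. Our entropy comparison is of that kind. The additional ingredient is the following unique continuation lemma.

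Let $\mathcal F_A$ be the $\sigma$-field generated by the coordinates in $A$. Call a finite signed measure $\sigma$ on $E^{Z^N}$ *Gibbs at $w$* if $\sigma(f)=\sigma(\gamma_wf)$ for all bounded measurable $f$.

LEMMA 2.2. *Suppose Assumptions 1 and 2 hold. Let $\sigma$ be a finite signed measure such that the one-site marginals of $|\sigma|$ are absolutely continuous with respect to $\lambda$. Let $A$ be a union of at least two consecutive layers, with lowest layer $L_t$. If $\sigma$ vanishes on $\mathcal F_A$ and is Gibbs at every site of $L_t$, then it vanishes on $\mathcal F_{A\cup L_{t-1}}$. The same holds with the order of the layers reversed.*

For restoration we need a quantitative version.

LEMMA 2.3. *Suppose Assumptions 1–3 hold and $E$ is finite. There is a constant $C_0\ge1$, depending on the model, with the following property. Let $|f|\le1$ depend on finitely many sites in $\bigcup_{t\ge0}L_t$, at most $k$ of them in $L_0$. Then $\mathbb E[f(X)\mid X^0]=Th(X^0)$ for some $h$ with $|h|\le C_0^k$.*

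These three results are proved in the Appendix.

## 3. IDENTIFICATION OF THE HIDDEN FIELD

For $q\ge1$ define

$$p_q(s)=1-(1-s^{2q})^{q!}=\sum_{j=1}^{q!}c_{q,j}s^{2qj},\qquad c_{q,j}=(-1)^{j+1}\binom{q!}{j}.\tag{3.1}$$

On $[-1,1]$ we have $0\le p_q\le1$ and $1-p_q(s)\le\exp(-q!\,s^{2q})$. Hence

$$\omega_q\equiv\sup_{|s|\le1}|s|\,(1-p_q(s))\to0.\tag{3.2}$$

Take sites $v_1,\dots,v_k$, *with repetitions allowed*, in layers $t_1\le\dots\le t_k$. Take measurable functions $g_i$ on $R^d$ with $|g_i|\le1$. We call

$$P=\prod_{i=1}^k\Theta_{v_i}(g_i)\tag{3.3}$$

a *monomial*. Its observable counterpart is obtained by pulling the sites apart in the direction $e$:

$$S_q=\sum_{j_2,\dots,j_k=1}^{q!}c_{q,j_2}\cdots c_{q,j_k}\prod_{i=1}^k g_i\big(Y_{v_i+2q(j_2+\dots+j_i)e}\big).\tag{3.4}$$

The shift is zero for $i=1$.

THEOREM 3.1. *Under Assumptions 1–4, every monomial satisfies*

$$\mathbb EP=\lim_{q\to\infty}\mathbb ES_q.\tag{3.5}$$

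*Consequently, suppose two models $(X,F)$ and $(X',F')$ satisfy Assumptions 1–4 and give the same law to $Y$. Their state spaces, potentials and noise ranges may differ. Then:*

(i) *The fields $\Theta$ and $\Theta'$ have the same law.*

(ii) *If $x\mapsto F_x$ and $x'\mapsto F'_{x'}$ are one-to-one, there is a Borel isomorphism $\chi$ between subsets of $E$ and $E'$ of full measure such that $F'_{\chi(x)}=F_x$ and $\{\chi(X_v)\}$ has the law of $X'$.*

*Proof.* Let $M_i$ be multiplication on $L^2(\pi)$ by the function $x\mapsto F_x(g_i)$, evaluated at the position that $v_i$ occupies within its layer. Put $d_i=t_i-t_{i-1}$. By the Markov property in Theorem 2.1,

$$\mathbb E[P\mid X^t,\ t\le t_1]=\big(M_1T^{d_2}M_2\cdots T^{d_k}M_k1\big)(X^{t_1}).\tag{3.6}$$

Let $2q>r$. The sites in any one product in (3.4) then lie in layers more than $r$ apart. By Assumption 4, $\bar S_q=\mathbb E[S_q\mid X]$ is obtained from (3.4) by replacing each $g_i(Y_v)$ with $\Theta_v(g_i)$. Summing over the $j$'s gives

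$$\mathbb E[\bar S_q\mid X^t,\ t\le t_1]=\big(M_1T^{d_2}p_q(T)M_2\cdots T^{d_k}p_q(T)M_k1\big)(X^{t_1}).\tag{3.7}$$

Put $h_i=M_iT^{d_{i+1}}M_{i+1}\cdots T^{d_k}M_k1$. All operators in (3.7) are contractions. Remove the factors $p_q(T)$ one at a time, starting from the right. This shows that the $L^2$ distance between (3.6) and (3.7) is at most

$$B_q=\sum_{i=2}^k\|(I-p_q(T))h_i\|_2.\tag{3.8}$$

Since $T$ is self-adjoint and injective, its spectral measures give no mass to $0$. Since $p_q\to1$ boundedly on $[-1,1]\setminus\{0\}$, we get $B_q\to0$. This proves (3.5).

The variables $\Theta_v(A)$, with $A$ in a countable generating algebra of $R^d$, are bounded and generate the $\sigma$-field of $\Theta$. Their joint law is determined by their mixed moments, which are expectations of monomials. This proves (i).

A one-to-one Borel map between standard Borel spaces has a Borel image and a Borel inverse. By (i), the intersection of the images of $F$ and $F'$ has full measure for the common law of $\Theta_0$ and $\Theta_0'$. On its preimage put $\chi=(F')^{-1}\circ F$. The laws of $X_0$ and $X_0'$ are equivalent to $\lambda$ and $\lambda'$ by (1.2), so (ii) follows. ∎

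In case (ii) the local conditional distributions of the prior are identified as well, since they are determined by the law of $X$.

For $k=2$ and $v_1=v_2$, formula (3.5) extrapolates a covariance to lag zero. This is how geostatistics separates a nugget effect from a signal [5]. The theorem shows that here the extrapolation is exact, for moments of every order, although only large integer lags are used. The spectral use of a transfer operator is familiar from the theory of reflection positivity [9].

EXAMPLE 3.1. Assumption 2 holds in each of the following cases.

(a) The space $E$ is finite, $\lambda$ charges every state, and the matrix $Q$ is nonsingular. For the Ising and Potts potential $\beta1\{x\ne z\}$, the eigenvalues of $Q$ are $1-e^{-\beta}$ and $1+(|E|-1)e^{-\beta}$. Thus every $\beta\neq0$ and every external field are allowed, including critical and coexistence values.

(b) The space $E$ is a compact subset of $R^m$ and $U=\beta|x-z|^2$ with $\beta>0$. This includes the $O(m)$ spin models. A function $g$ as in Assumption 2 is integrable, and $\iint Q(z,x)g(z)g(x)\lambda(dz)\lambda(dx)=0$. The Gaussian kernel has a positive Fourier transform, so $g=0$.

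(c) The same $U$ is used on $E=R^m$, and $\lambda$ has a Lebesgue density. The Laplace transform of $e^{-\beta|x|^2}g(x)\lambda(dx)$ then converges absolutely and vanishes on a set of positive Lebesgue measure, so $g=0$ by analyticity. With $\psi$ quadratic, this covers the usual proper Gaussian autoregressions and lattice $\phi^4$ fields.

(d) We have $E=R$, $\lambda$ has a positive density, and $U=\beta|x-z|$ with $\beta>0$, as in total variation priors. Apply $\beta^2-d^2/dz^2$ to the integral in the sense of distributions.

EXAMPLE 3.2. Let $X$ be real-valued and satisfy Assumptions 1–3. Let $Y_v=1\{\varepsilon_v\le\ell(X_v)\}$, where $\ell:R\to[0,1]$ is unknown and $\varepsilon$ is an unknown finitely dependent field with uniform marginals, independent of $X$. The law of this binary picture determines the law of $\{\ell(X_v)\}$. If $\ell$ is strictly increasing, it determines $X$ up to an increasing transformation. Here the noise distributions span a space of dimension at most two.

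## 4. ESTIMATION FROM ONE REALIZATION

Suppose $Y$ is observed on $I_{\mathbf n}=\prod_{i=1}^N\{1,\dots,n_i\}$, and let $n=\min_i n_i\to\infty$. For a function $f$ of the fields, let $A_{\mathbf n}f$ be the average of its translates by the sites of $I_{\mathbf n}$. For a function of finitely many $Y_v$, define $\hat A_{\mathbf n}f$ in the same way, but replace by zero every translate that needs an unobserved site. Choose $q=q(n)$ so that

$$q\to\infty,\qquad q!=o(\log n).\tag{4.1}$$

THEOREM 4.1. *Suppose Assumptions 1–4 hold. For a monomial (3.3), put $b=\max_i\|v_i\|_\infty+2kq\cdot q!$. If $2q>r$, then*

$$\|\hat A_{\mathbf n}S_q-A_{\mathbf n}P\|_2\le B_q+C\,2^{k\,q!}(b/n)^{1/2},\tag{4.2}$$

*where $C$ depends only on $N$. Under (4.1) the right side tends to zero. If, in addition, $X$ is ergodic, then $\hat A_{\mathbf n}S_q\to\mathbb EP$ in $L^2$.*

*Proof.* We have $|S_q|\le2^{k\,q!}$, and $S_q$ involves only sites $v$ with $\|v\|_\infty\le b$. The fraction of omitted translates is at most $\min(1,2Nb/n)$. We may therefore replace $\hat A_{\mathbf n}$ by $A_{\mathbf n}$.

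Let $\xi$ be (3.7) minus (3.6), and write

$$S_q-P=(S_q-\bar S_q)+(\bar S_q-P-\xi)+\xi.\tag{4.3}$$

Consider two translates whose first coordinates differ by more than $3b$. For the first bracket they are orthogonal. Indeed, one product from each translate involves $2k$ sites in layers more than $r$ apart, so Assumption 4 applies. For the second bracket they are also orthogonal, because the upper translate has conditional mean zero given the layers on which the lower one depends.

Both brackets are bounded by $4\cdot2^{k\,q!}$. The remaining pairs of translates form a fraction at most $(6b+1)/n$ of all pairs. Thus the averages of the brackets are bounded in $L^2$ by the last term of (4.2). By stationarity and (3.8), $\|A_{\mathbf n}\xi\|_2\le B_q$. This proves (4.2).

Under (4.1) the last term of (4.2) is $n^{-1/2+o(1)}$. The final assertion follows from the mean ergodic theorem. ∎

Without ergodicity, (4.2) still recovers the empirical moments of the hidden picture that actually occurred.

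Let $\mathcal P$ be the compact space of probability measures on the one-point compactification of $R^d$. We regard $\Theta$ as a random element of $\mathcal P^{Z^N}$.

PROPOSITION 4.1. *There is a single estimator, computed from $Y$ on $I_{\mathbf n}$, that converges weakly in probability to the law $\mathcal L$ of $\Theta$ whenever Assumptions 1–4 hold and $X$ is ergodic.*

*Proof.* Fix a countable dense subset of the unit ball of continuous functions on the compactification. List the monomials $P_1,P_2,\dots$ formed from these functions. By the Stone–Weierstrass theorem,

$$\sum_j2^{-j}\min\{1,|\mathcal M(P_j)-\mathcal M'(P_j)|\}$$

metrizes weak convergence of laws on $\mathcal P^{Z^N}$.

Let $\hat m_j$ be the estimate of $\mathbb EP_j$ from Theorem 4.1, and put

$$J(\mathcal M)=\sum_j2^{-j}\min\{1,|\mathcal M(P_j)-\hat m_j|\}.$$

From a fixed dense sequence of laws, choose the first whose value of $J$ is within $1/n$ of the infimum. Its distance from $\mathcal L$ is at most $2J(\mathcal L)+1/n$, which tends to zero in probability. ∎

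## 5. APPLICATIONS, AND A COUNTEREXAMPLE FOR BLUR

For additive noise, the whole noise process can be recovered, including its spatial dependence.

PROPOSITION 5.1. *Let $X$ and $X'$ take values in $R^d$ and satisfy Assumptions 1–3. Let $\varepsilon$ and $\varepsilon'$ be stationary, finitely dependent fields, independent of $X$ and $X'$ respectively. Suppose $X+\varepsilon$ and $X'+\varepsilon'$ have the same law. Then for some $a\in R^d$, the field $X'$ has the law of $X+a$, and $\varepsilon'_0$ has the law of $\varepsilon_0-a$. If also $\mathbb Ee^{c|X_0|}<\infty$ for some $c>0$, then the field $\varepsilon'$ has the law of $\varepsilon-a$.*

*Proof.* Let $m$ be the vector of lower medians of the coordinates of $\varepsilon_0$, and define $m'$ likewise. The corresponding vector for $\Theta_v$ is $X_v+m$. Recentering $\Theta_v$ at that vector gives the law of $\varepsilon_0-m$. Theorem 3.1(i) now yields the first assertion with $a=m-m'$.

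Under the moment condition, each finite-dimensional characteristic function of $X$ is real analytic, and hence nonzero on a dense set. Cancel it there and use continuity. ∎

We turn to restoration. Fix a measurable $g$ with $|g|\le1$. The noise-free picture is $\Theta_v(g)=\mathbb E[g(Y_v)\mid X]$. For observations in $[-1,1]$ with unbiased noise and $g(y)=y$ on that interval, this is the true gray level. An observer who knows the model and sees all of $Y$ has mean squared error

$$R^*=\mathbb E\big(\Theta_0(g)-\mathbb E[\Theta_0(g)\mid Y]\big)^2.$$

The universal denoiser of Weissman *et al.* [24] attains the Bayes risk when the noise channel is known. The self-supervised method of Batson and Royer [3] needs no noise model, but its guarantee concerns rules that ignore the pixel being restored. Like these methods, we minimize an estimate of the loss.

THEOREM 5.1. *There is a rule, depending only on $g$ and the observations on $I_{\mathbf n}$, whose estimates $\hat\theta_v$ satisfy*

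$$\frac1{|I_{\mathbf n}|}\sum_{v\in I_{\mathbf n}}\mathbb E\big(\hat\theta_v-\Theta_v(g)\big)^2\to R^*$$

*whenever $E$ is finite, Assumptions 1–3 hold, and the $Y_v$ are conditionally independent given $X$ with laws $F_{X_v}$.*

*Proof.* List as $f_1,f_2,\dots$ the rational linear combinations of finite products $\prod_v1_{C_v}(Y_v)$ over distinct sites, where each $C_v$ is a rational rectangle or $R^d$. For every law of $Y$ they are dense in $L^2(\sigma(Y))$. Hence

$$\inf_j\mathbb E(f_j-\Theta_0(g))^2=R^*.\tag{5.1}$$

Rule $j$ estimates $\Theta_v(g)$ by the translate of $f_j$, or by zero if that translate needs an unobserved site. Let $R_{\mathbf n}(j)$ be its realized average squared error.

The function $\mathbb E[f_j\mid X]\,\Theta_0(g)$ is a known finite linear combination of monomials. Let $S_q^{(j)}$ be the same combination of the statistics (3.4), with $q$ as in (4.1). Put

$$\hat R_{\mathbf n}(j)=\hat A_{\mathbf n}f_j^2-2\hat A_{\mathbf n}S_q^{(j)}.$$

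We claim that there are numbers $k_j$ and sequences $\delta_{j,n}\to0$, *not depending on the model*, such that

$$\big\|R_{\mathbf n}(j)-A_{\mathbf n}\big(\Theta_0(g)^2\big)-\hat R_{\mathbf n}(j)\big\|_2\le C_0^{k_j}\delta_{j,n}.\tag{5.2}$$

Boundary terms contribute $O(1/n)$. Replacing $f_j\Theta_0(g)$ by $\mathbb E[f_j\mid X]\Theta_0(g)$ in the average contributes $O(n^{-1/2})$, by conditional independence. The constants in both bounds depend only on $j$ and $N$. The rest is bounded by (4.2) with $r=0$. Each $h_i$ in (3.8) is a conditional expectation of the kind in Lemma 2.3, so $B_q\le kC_0^k\omega_q$ for a monomial with $k$ factors. Together with (3.2), this proves (5.2).

Choose $J_n\to\infty$ so slowly that $\sum_{j\le J_n}J_n^{k_j}\delta_{j,n}\to0$. This choice does not involve the model. Use the rule $\hat\jmath$ that minimizes $\hat R_{\mathbf n}(j)$ over $j\le J_n$. Eventually $J_n\ge C_0$, so (5.2) gives, for every fixed $j$,

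$$\mathbb ER_{\mathbf n}(\hat\jmath)\le\mathbb ER_{\mathbf n}(j)+o(1)=\mathbb E(f_j-\Theta_0(g))^2+o(1).$$

By (5.1) the upper limit is at most $R^*$. Since $(X,Y)$ is stationary, no function of $Y$ has risk below $R^*$ at any site. ∎

Finally we examine the hypotheses. Assumption 2 cannot simply be omitted. If $U=W=0$ and the noise is independent, then $Y$ is i.i.d. and is equally well explained by a single hidden state. Theorem 2.1 also needs it. With $N=3$ and $U=0$, take the layers to be planar Ising fields in their plus or minus phase, conditionally independent given a stationary non-Markov sequence of signs. The resulting field is stationary and Gibbs, but its layers are not Markov.

Finite dependence of the noise cannot be replaced by exponential decay of dependence. A high-temperature Ising field could then be regarded either as signal or as pure noise.

The model of [13] also contains a blur, so that the law of $Y_v$ depends on several hidden sites. If this dependence is unknown and unrestricted, identification fails even for the Ising prior.

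PROPOSITION 5.2. *Let $N=2$, and let $\beta,\beta^*>0$ satisfy $(e^\beta-1)(e^{\beta^*}-1)=2$. There are stationary Ising fields $X$ and $X'$, with edge potentials $\beta1\{x\ne z\}$ and $\beta^*1\{x\ne z\}$, that produce observations with the same law. In each model the observations are conditionally independent given the hidden field, and the conditional law of $Y_v$ is a fixed function of the states at $v$ and at two of its neighbors. The two fields of conditional laws have different distributions.*

*Proof.* Put $p=1-e^{-\beta}$ and $p^*=1-e^{-\beta^*}$. We use two known facts; see [6] and [18, Theorems 4.91 and 6.13].

First, take the infinite-volume Ising field with free, respectively plus, boundary conditions. Independently open each edge whose endpoints agree with probability $p$, and close all other edges. The result has the free, respectively wired, random-cluster law with parameters $(p,2)$. Second, the planar dual of the free law with parameters $(p,2)$ is the wired law with parameters $(p^*,2)$. Here a dual edge is open exactly when the edge it crosses is closed.

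Let $X$ be the free Ising field at $\beta$, and open edges as above. Let $Y_v\in\{0,1\}^2$ record the states of the edges from $v$ to $v+(1,0)$ and to $v+(0,1)$.

Let $X'$ be the plus field at $\beta^*$ on the faces of the lattice, where the face with center $v+(\frac12,\frac12)$ has index $v$. Open dual edges with parameter $p^*$, and let $Y'_v$ record the resulting states of the same two primal edges. Its conditional law depends on $X'$ at $v$, $v-(1,0)$ and $v-(0,1)$.

By the two facts, $Y$ and $Y'$ have the same law. The conditional probability that an edge is open takes the values $0$ and $p$ in the first model, and the values $1-p^*$ and $1$ in the second. ∎

When $\beta$ is below the critical value, $\beta^*$ is above it. With an unknown blur, the data need not even reveal whether the prior has long-range order.

## APPENDIX

Write $u\sim w$ when $u$ and $w$ are neighbors. Lemma 2.1(ii), Jensen's inequality and Assumption 1 give

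$$K(\gamma_w(\cdot\mid x)\mid\lambda)\le-\log\zeta_w(x)\le\int H_w\,\lambda(dx_w)\le C\Big(1+\sum_{u\sim w}\psi(x_u)\Big).\tag{A.1}$$

*Proof of Lemma* 2.2. We add the sites of $L_{t-1}$ one at a time; a monotone class argument then gives the whole layer. Suppose $\sigma$ vanishes on $\mathcal F_B$, where $B$ consists of $A$ and finitely many sites of $L_{t-1}$. Let $v\in L_{t-1}\setminus B$ and $w=v+e$. Put $B'=B\setminus\{w\}$ and $\eta=x_{B'}$.

Every neighbor of $w$ other than $v$ lies in $B'$, and $x_v$ enters $H_w$ only through $U(x_v,x_w)$. Therefore

$$\gamma_w(dz\mid x)=\frac{Q(z,x_v)\,V(z,\eta)}{\zeta(x_v,\eta)}\,\lambda(dz),\tag{A.2}$$

where $\zeta=\zeta_w$ and $V>0$ collects the other terms of $e^{-H_w}$.

Fix $j$. Let $\varphi(\eta)$ be bounded and vanish unless $\psi\le j$ at all neighbors of $w$ in $B'$. By (A.1), $\varphi/\zeta$ is bounded on each set $\{\psi(x_v)\le i\}$. The Radon–Nikodym theorem gives a function $g$ such that

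$$\sigma\big(b(x_v)\varphi/\zeta\big)=\lambda(bg)\tag{A.3}$$

for every bounded $b$ supported in some set $\{\psi\le i\}$. Moreover, for every $b\ge0$,

$$\lambda(b|g|)\le|\sigma|\big(b(x_v)|\varphi|/\zeta\big).\tag{A.4}$$

Let $a$ be bounded and supported in some set $\{\psi\le i\}$. Then $f=a(x_w)\varphi(\eta)/V(x_w,\eta)$ is bounded and $\mathcal F_B$-measurable. By (A.2) and (A.4),

$$\iint|a(z)|\,Q(z,x)\,|g(x)|\,\lambda(dx)\lambda(dz)\le|\sigma|(\gamma_w|f|)<\infty.$$

Dominated convergence in (A.3) and Fubini's theorem now give

$$0=\sigma(f)=\sigma(\gamma_wf)=\iint a(z)Q(z,x)g(x)\,\lambda(dx)\lambda(dz).$$

As $a$ is arbitrary, Assumption 2 implies $g=0$.

Let $\Omega_j$ be the event that $\psi\le j$ at every neighbor of $w$. By (A.3), the finite signed measure $1_{\Omega_j}\zeta^{-1}\sigma$ annihilates every product of a bounded function of $x_v$ and a bounded function of $\eta$. It therefore vanishes on $\mathcal F_{B'\cup\{v\}}$. The bounded function $\zeta$ is measurable for this $\sigma$-field. Multiplying by $\zeta$ and letting $j\to\infty$, we see that $\sigma$ vanishes on $\mathcal F_{B'\cup\{v\}}$.

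Finally, if $f$ is bounded and $\mathcal F_{B\cup\{v\}}$-measurable, then $\gamma_wf$ is $\mathcal F_{B'\cup\{v\}}$-measurable. Thus $\sigma(f)=\sigma(\gamma_wf)=0$. The reversed statement follows from the symmetry of $U$. ∎

*Proof of Theorem* 2.1. Let $\mu$ be the law of $X$. Let $\rho$ and $\check\rho$ be the laws of $(X^0,X^1)$ and $(X^1,X^0)$. Their average $\rho^*$ is symmetric and has both marginals equal to $\pi$. Let $\nu$ be the law of the two-sided stationary Markov chain of layers whose consecutive pairs have law $\rho^*$.

This chain is reversible. It is invariant under translations within layers, since such a translation produces a Markov chain with the same pair law. Each term of (1.1) has the same finite mean under $\nu$ as under $\mu$, because $U$ is symmetric. The same is true of $\psi(x_v)$.

For a stationary law $\kappa$, let $s(\kappa)=\lim|\Lambda|^{-1}K(\kappa_\Lambda\mid\lambda^\Lambda)$ along growing cubes. We shall prove, in order, that

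$$s(\nu)\le s(\mu)<\infty,\tag{A.5}$$

$$\nu\text{ is Gibbs at every site},\tag{A.6}$$

$$\mu=\nu,\tag{A.7}$$

$$T\text{ is injective}.\tag{A.8}$$

The theorem follows from (A.7) and (A.8).

*Proof of* (A.5). Order sites lexicographically, beginning with the first coordinate. By (A.1), $D(X_0\mid X_v,\ v\ne0)<\infty$. Lemma 2.1 then shows that $D(X_A)<\infty$ for every finite $A$, and that

$$s(\mu)=D(X_0\mid X_{<0})<\infty.$$

For the law $\rho'$ of a jointly stationary pair $(\eta,\xi)$ of fields on $Z^{N-1}$, put $d(\rho')=D(\xi_0\mid\xi_{<0},\eta)$. Dropping all layers below $L_{-1}$ from the conditioning gives $d(\rho)\le s(\mu)$. Under $\nu$ the layers are Markov, so dropping them changes nothing, and $s(\nu)=d(\rho^*)$.

For a cube $B\subset Z^{N-1}$, the chain rule gives

$$D(X^0_B)+D(X^1_B\mid X^0_B)=D(X^1_B)+D(X^0_B\mid X^1_B).$$

The two unconditional terms are equal and finite. Cancel them, divide by $|B|$, and apply Lemma 2.1(iii). This yields $d(\rho)=d(\check\rho)$. By convexity,

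$$s(\nu)=d(\rho^*)\le\tfrac12d(\rho)+\tfrac12d(\check\rho)=d(\rho)\le s(\mu).$$

*Proof of* (A.6). This is the argument of the Lanford–Ruelle variational principle [22]. We give it in full because our potentials may be unbounded.

For a cube $\Lambda$, let $H^\circ_\Lambda$ be the sum of the terms of (1.1) whose sites all lie in $\Lambda$. For any law $\kappa$ put

$$\Phi_\Lambda(\kappa)=K(\kappa_\Lambda\mid\lambda^\Lambda)+\kappa(H^\circ_\Lambda).$$

By Lemma 2.1(ii), for each exterior configuration $x$, the law $\gamma_\Lambda(\cdot\mid x)$ minimizes the sum of the relative entropy and the mean of $H_\Lambda$. Compare it with $\kappa_\Lambda$ and integrate over $x$ with respect to $\mu$. The integrated minimum is

$$D(X_\Lambda\mid X_{\Lambda^c})+\mu(H_\Lambda)\ge\Phi_\Lambda(\mu).$$

The difference $H_\Lambda-H_\Lambda^\circ$ has $O(|\Lambda|^{1-1/N})$ terms, each bounded as in Assumption 1. Hence

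$$\Phi_\Lambda(\mu)\le\Phi_\Lambda(\kappa)+C|\Lambda|^{1-1/N}\Big(1+\sup_v\kappa(\psi(x_v))\Big).\tag{A.9}$$

Fix a cube $B$, centered at $0$, that contains all neighbors of $0$. Put

$$\delta_B=\int K\big(\nu(dx_0\mid x_{B\setminus\{0\}})\,\big|\,\gamma_0(\cdot\mid x)\big)\,\nu(dx).$$

Let $\Lambda$ be a cube tiled by translates $a+B$, $a\in A$. Form $\nu'$ from $\nu$ by resampling the coordinates $x_a$, $a\in A$, independently from $\gamma_a(\cdot\mid x)$. No two sites of $A$ are neighbors. By (A.1) and the last inequality in Lemma 2.1(ii), $\sup_v\nu'(\psi(x_v))$ is bounded independently of $\Lambda$.

The laws $\nu$ and $\nu'$ agree off $A$, and $H_\Lambda^\circ-\sum_{a\in A}H_a$ does not depend on $x_A$. The chain rule and Lemma 2.1(ii) therefore give

$$\Phi_\Lambda(\nu)-\Phi_\Lambda(\nu')=\int K\Big(\nu(dx_A\mid x_{\Lambda\setminus A})\,\Big|\,\bigotimes_{a\in A}\gamma_a(\cdot\mid x)\Big)\,\nu(dx)\ \ge\ |A|\,\delta_B.\tag{A.10}$$

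For the inequality, first use superadditivity of relative entropy with respect to a product measure. Then use convexity to reduce the conditioning in the term for $a$ to $(a+B)\setminus\{a\}$.

Apply (A.9) with $\kappa=\nu'$, and recall that $\nu(H^\circ_\Lambda)=\mu(H^\circ_\Lambda)$. We obtain

$$\frac{|\Lambda|}{|B|}\,\delta_B\le K(\nu_\Lambda\mid\lambda^\Lambda)-K(\mu_\Lambda\mid\lambda^\Lambda)+o(|\Lambda|).$$

By (A.5), $\delta_B=0$. This holds for all large $B$, so $\nu$ is Gibbs at $0$. Stationarity gives (A.6).

*Proof of* (A.7). Let $\check\mu$ be the reflection of $\mu$ in $L_0$. It is Gibbs because $U$ is symmetric. Under $\mu^*=(\mu+\check\mu)/2$, the layers $L_0,L_1$ have joint law $\rho^*$. Thus $\nu-\mu^*$ vanishes on these two layers and is Gibbs at every site. The one-site marginals of $\nu$ and $\mu^*$ are absolutely continuous with respect to $\lambda$. Applying Lemma 2.2 repeatedly in both directions gives

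$$\nu=\mu^*.$$

In particular, $\mu=h\nu$ for a bounded density $h$, which is invariant under translation by $e$. Approximate $h$ in $L^1(\nu)$ by functions of finitely many layers, and translate these functions upward or downward. It follows that, up to null sets, $h$ is measurable both for the layers $t\ge0$ and for the layers $t\le0$. Under $\nu$ these two families are conditionally independent given $x^0$. Hence $h$ is a function of $x^0$.

Reflection in $L_0$ preserves $\nu$ and fixes $x^0$. It therefore preserves $\mu=h\nu$, and so $\mu=\mu^*=\nu$.

*Proof of* (A.8). Suppose $h\in L^2(\pi)$ and $Th=0$. By reversibility and the Markov property,

$$\mathbb E[h(X^0)\mid X^t,\ t\ge1]=Th(X^1)=0.$$

The signed measure $\sigma=h(x^0)\mu$ thus vanishes on the layers $t\ge1$. It is Gibbs at each site of $L_1$, since $h(x^0)$ does not depend on those sites. By Lemma 2.2 it vanishes on the layers $t\ge0$. Hence $h=0$. ∎

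*Proof of Lemma* 2.3. Discard the states of $\lambda$-measure zero, so that $Q$ is a nonsingular matrix. Let $v\in L_0$ be a site on which $f$ depends, let $w=v+e$, and let $\eta$ denote the coordinates other than $v$ and $w$. By (A.2), the matrix

$$J_\eta(a,z)=\gamma_w(\{z\}\mid x_v=a,\ \eta)$$

is invertible. Only finitely many such matrices occur, so the row-sum norms of their inverses are bounded by some $C_0\ge1$. Put

$$f'(x)=\sum_aJ_\eta^{-1}(x_w,a)\,(\gamma_wf)(a,\eta).$$

Then $\gamma_wf'=\gamma_wf$, so $\mathbb E[f'\mid X^0]=\mathbb E[f\mid X^0]$. Also $\|f'\|_\infty\le C_0\|f\|_\infty$. The function $f'$ does not depend on $x_v$, and the only new sites on which it can depend lie in $L_1\cup L_2$.

After at most $k$ such steps we reach a function $f''$ of the layers $t\ge1$, with $|f''|\le C_0^k$ and the same conditional expectation given $X^0$ as $f$. Take $h(X^1)=\mathbb E[f''\mid X^1]$ and apply Theorem 2.1. ∎
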